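# On the Average-Case Complexity of Representation Learning in Contextual Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Instance by instance, not knowing the representation of a contextual linear bandit is expensive. Nested features cost as much as the largest of them, and adding the tabular representation to the candidates cancels the benefit of all the others. We ask how much of this cost remains when the reward parameter is drawn from a Gaussian prior. For any finite set of representations that distinguish the arms, we prove that the optimal Bayes regret is $(\mathcal B+o(1))\log^2T$ and we determine $\mathcal B$. The constant is not obtained by averaging the instance-dependent complexity, because each competing representation is discounted by an Occam factor that acts on three scales. As a consequence, the cost of one more candidate is bounded independently of its dimension. The cost of nested features is logarithmic, rather than linear, in the largest dimension, and this is tight. The tabular representation is free once the number of contexts exceeds the true dimension by two. Optimality also requires playing clearly sub-optimal arms polynomially often: strategies that avoid doing so can lose an arbitrarily large factor.

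## 1 Introduction

In a contextual linear bandit (CLB), the mean reward $f^\star(x,a)$ is linear in a known feature vector. In representation learning, the learner only knows a set $\Phi$ of feature maps, one of which is realizable. Specializing the theory of Graves and Lai (1997), Tirinzoni et al. (2023) studied the best coefficient $\mathcal C(f^\star,\mathcal F_\Phi)$ of $\log T$ available to a strategy whose regret is sub-polynomial on every instance. Their conclusions are mostly negative. With $N$ representations of dimension $d$, the coefficient can grow like $Nd$ (their Proposition 3). If $\Phi$ contains the tabular representation, all other candidates are useless (Proposition 5). Nested features are exactly as hard as the largest one (Proposition 6).

These results are driven by alternative rewards that match $f^\star$ on every optimal arm. When $f^\star$ comes from a small representation and the alternative from a large one, such a match is a coincidence. Bayesian model selection discounts coincidences by a power of the sample size (Schwarz, 1978), and a power of $T$ is just what it takes to change a coefficient of $\log T$. This suggests looking at the Bayes regret, about which much less is known. Lai (1987) proved that it is of order $\log^2T$ in unstructured bandits and found the constant. For a known representation, Rusmevichientong and Tsitsiklis (2010) and Atsidakou et al. (2023) gave polylogarithmic upper bounds. For several models, Hong et al. (2022) proved $\widetilde O(\sqrt T)$ bounds under mixture priors and left lower bounds open, while Afshar et al. (2026) studied Bayesian selection among base algorithms. To our knowledge, the following question has not been considered:

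> *How much does it cost, on average over the reward parameter, not to know the representation?*

We answer it exactly to first order. We derive a complexity $\mathcal B(\psi,\Phi)$ such that any strategy with sub-polynomial Bayes regret suffers at least $(\mathcal B(\psi,\Phi)-o(1))\log^2T$ when $\psi$ is the true representation. We then construct one strategy that attains this bound for all $\psi\in\Phi$ at once. The Bayes regret is dominated by instances with a small gap $\delta$. In Lai's theory, each alternative to such an instance must be rejected with $\log(T\delta^2)$ nats of evidence. Here the requirement is reduced according to three ranks of the representation that contains the alternative.

The formula has the following consequences. **(1)** Adding a representation raises the complexity by at most the density of the minimum gap at zero, whatever its dimension. The resulting linear dependence on $|\Phi|$ is tight. **(2)** A competing representation is free unless it can express a whole hyperplane of the true model. The tabular representation is also free when there are at least $d_\psi+2$ contexts. **(3)** For nested features of largest dimension $d_N$, the worst-case cost is of order $\log d_N$. **(4)** Strategies that play arms of constant gap only $T^{o(1)}$ times, as UCB does, can be sub-optimal by a factor proportional to the number of context-arm pairs.

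## 2 Preliminaries

There are $X$ contexts and $A\ge2$ arms, and $\mathcal Z=\mathcal X\times\mathcal A$. In each round the learner sees a context drawn independently from a full-support distribution $\rho$. It chooses an arm and observes a reward with mean $f^\star(x,a)$ and standard Gaussian noise. We write $\Delta_f(x,a)=\max_{a'}f(x,a')-f(x,a)$, and $\Delta_{\min}(f)$ for the smallest positive gap. If $N_T(z)$ counts the plays of $z\in\mathcal Z$, the regret is $R_T(f)=\sum_zN_T(z)\Delta_f(z)$.

A representation $\phi:\mathcal Z\to\mathbb R^{d_\phi}$ defines the subspace $\mathcal F_\phi=\{\phi(\cdot)^\top\theta\}\subseteq\mathbb R^{\mathcal Z}$, and $\mathcal F_\Phi=\bigcup_{\phi\in\Phi}\mathcal F_\phi$. We remove redundant features, so that $\dim\mathcal F_\phi=d_\phi$.

**Assumption 1.** The set $\Phi$ is finite, and $\phi(x,a)\ne\phi(x,a')$ for all $\phi\in\Phi$, all $x$ and all $a\neq a'$.

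The second condition makes the optimal policy unique for almost every parameter.

**Learning problem.** Nature draws a representation $\psi$ with probability $p_\psi>0$. It then draws $\theta^\star$ from a non-degenerate Gaussian on $\mathbb R^{d_\psi}$ and sets $f^\star=\psi(\cdot)^\top\theta^\star$. Given $\psi$, the law $Q_\psi$ of $f^\star$ has a density $q_\psi$ with respect to the Lebesgue measure $\lambda_\psi$ on $\mathcal F_\psi$. A strategy may depend on $\Phi$, the prior and $T$.

**Definition 1.** The Bayes regret of a strategy under $\psi$ is $\mathrm{BR}_T(\psi)=\int\mathbb E_f[R_T(f)]\,Q_\psi(df)$. The strategy is *good on average* if $\mathrm{BR}_T(\phi)\le T^{o(1)}$ for all $\phi\in\Phi$.

**Walls.** For a policy $\pi$, let $\Delta^\pi_f(x,a)=f(x,\pi(x))-f(x,a)$, which is linear in $f$. The rewards in $\mathcal F_\psi$ with unique optimal policy $\pi$ form an open polyhedral cone, which we call a *cell*. A *wall* of $\psi$ is a non-empty cell together with the relative interior $W$ of one of its facets. A boundary between two cells is thus counted once from each side. Each wall comes with:

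- the policy $\pi$ of its cell, the hyperplane $E=\operatorname{span}W$ of $\mathcal F_\psi$, and the unit normal $v\in\mathcal F_\psi$ pointing into the cell;
- the mass $\mu(W)=\int_Wq_\psi$, taken with respect to the Lebesgue measure on $E$ (if $d_\psi=1$, then $W=\{0\}$ and $\mu(W)=q_\psi(0)$);
- a partition of $\mathcal Z$ into $\mathcal Z_{\rm opt}=\{(x,\pi(x))\}_x$, the set $\mathcal Z_{\rm tie}$ of other pairs $z$ such that $\Delta^\pi_f(z)=0$ for all $f\in E$, and the remainder $\mathcal Z_{\rm far}$;
- the slopes $\gamma(z)=\Delta_v^\pi(z)>0$ for $z\in\mathcal Z_{\rm tie}$, with extreme values $\gamma_{\min}(W)$ and $\gamma_{\max}(W)$.

For $f_0$ in a compact subset of $W$ and small $\delta>0$, the instance $f_0+\delta v$ has optimal policy $\pi$. Its gaps equal $\delta\gamma(z)$ on $\mathcal Z_{\rm tie}$ and are bounded away from zero on $\mathcal Z_{\rm far}$.

**Notation.** Let $P_1,P_2,P_3$ restrict a vector to $\mathcal Z_{\rm opt}$, to $\mathcal Z_{\rm opt}\cup\mathcal Z_{\rm tie}$ and to $\mathcal Z$, respectively. The *excess ranks* of $\phi$ at a wall of $\psi$ are
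$$k_i=\dim P_i\mathcal F_\phi-\dim P_i\mathcal F_\psi,\qquad i=1,2,3.$$
In particular $k_3=d_\phi-d_\psi$. We write $\|y\|_\eta^2=\sum_z\eta(z)y(z)^2$, the sum being over the domain of $\eta$, and $y_+=\max\{y,0\}$.

## 3 Bayes Regret Lower Bound

Fix a wall $W$ of $\psi$. If $E\subseteq\mathcal F_\phi$, the *alternatives* offered by $\phi$ are
$$\Lambda_W(\phi)=\{u\in\mathcal F_\phi:\ P_1u=P_1v,\ \ \Delta_u^\pi(z)<0\text{ for some }z\in\mathcal Z_{\rm tie}\}.$$
Otherwise we set $\Lambda_W(\phi)=\emptyset$. We call $\phi$ a *rival* at $W$ if $\Lambda_W(\phi)\neq\emptyset$. The representation $\psi$ may be its own rival.

**Theorem 1.** *For any strategy that is good on average and any $\psi\in\Phi$,*
$$\liminf_{T\to\infty}\frac{\mathrm{BR}_T(\psi)}{\log^2T}\ \ge\ \mathcal B(\psi,\Phi):=\frac12\sum_{W\text{ wall of }\psi}\mu(W)\int_0^1\mathcal C_W(s)\,ds,$$
*where*
$$\mathcal C_W(s)=\min_{\eta:\mathcal Z_{\rm tie}\to[0,\infty)}\ \sum_z\eta(z)\gamma(z)\quad\text{s.t.}\quad\tfrac12\|u-v\|_\eta^2\ge w_\phi(s)\quad\forall\phi\in\Phi,\ u\in\Lambda_W(\phi),\tag{1}$$
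*with*
$$w_\phi(s)=(1-s)\Big(1-\frac{k_1}2\Big)-s\,\frac{k_2+k_3}4.\tag{2}$$

The proof is in Appendix B. To interpret the result, take $f^\star=f_0+\delta v$ with $\delta=T^{-s/2}$. The learner can afford regret of order $\log(T)/\delta$ on this instance, and so it measures $f^\star$ on three scales.

**Scale 1. Optimal pairs.** They are played order $T$ times, which gives accuracy $T^{-1/2}$.

**Scale 2. Nearly tied pairs.** They are played $\eta(z)\log(T)/\delta^2$ times, which gives accuracy about $\delta$. These plays account for the objective in (1).

**Scale 3. Clearly sub-optimal pairs.** They can be played $1/\delta$ times at negligible cost, which gives accuracy $\delta^{1/2}$. This is too coarse to break the tie, but it provides evidence about the representation.

Consider the prior mass of the rewards that agree with $f^\star$ on all three scales. Under a rival $\phi$ it is smaller than under $\psi$ by the Occam factor $(T\delta^2)^{-k_1/2}\delta^{(k_2+k_3)/2}$. Committing to the wrong arm costs $T\delta$, which is about $T\delta^2$ times the affordable regret. The product of these two factors is $T^{w_\phi(s)}$, and the likelihood ratio has to offset it.

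### 3.1 A Single Representation

When $\Phi=\{\psi\}$, there is no discount and $w_\psi(s)=1-s$.

**Corollary 1.** *$\mathcal B(\psi,\{\psi\})=\frac12\sum_W\mu(W)/\gamma_{\max}(W)$, where the sum runs over the walls at which $\psi$ is its own rival.*

For one context and tabular features, this is the constant of Lai (1987).

### 3.2 A Matching Upper Bound

**Theorem 2.** *There is a strategy such that $\mathrm{BR}_T(\psi)/\log^2T\to\mathcal B(\psi,\Phi)$ for every $\psi\in\Phi$. The smallest achievable value of $\sum_\psi p_\psi\mathrm{BR}_T(\psi)$ is therefore*
$$\Big(\sum_\psi p_\psi\,\mathcal B(\psi,\Phi)+o(1)\Big)\log^2T.$$

The strategy, given in Appendix C, follows the estimate, explore and commit pattern of Lattimore and Szepesvári (2017) and Dong and Ma (2022). Two difficulties are specific to our problem. First, the wall and the polynomially small distance $\delta$ must be found at cost $o(\log(T)/\delta)$. Second, part of the evidence that justifies committing is only collected by committing, so the commitment has to be monitored.

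## 4 Average Cost of Representation Learning

Enlarging $\Phi$ adds constraints to (1), so $\mathcal B(\psi,\Phi)\ge\mathcal B(\psi,\{\psi\})$. We measure the difference in units of
$$H(\psi)=\sum_{W\text{ wall of }\psi}\frac{\mu(W)}{\gamma_{\min}(W)}.$$
This is the density of $\Delta_{\min}$ at zero under $Q_\psi$, and it plays the role of $1/\Delta_{\min}$ in instance-dependent bounds. Corollary 1 gives $\mathcal B(\psi,\{\psi\})\le H(\psi)/2$. The remaining results are proved in Appendix D.

### 4.1 Many representations can be added for free

**Proposition 1.** *We have $\mathcal B(\psi,\Phi\cup\{\phi\})=\mathcal B(\psi,\Phi)$ in each of the following cases: (i) $d_\phi<d_\psi$; (ii) $\dim(\mathcal F_\phi\cap\mathcal F_\psi)\le d_\psi-2$; (iii) $k_1\ge2$ at every wall of $\psi$.*

The sufficient condition of Tirinzoni et al. (2023, Proposition 4) asks that optimal play reveal the misspecification of $\phi$. Cases (i) and (ii) need no such property. Case (iii) can apply even when $\phi$ is realizable for every reward in $\mathcal F_\psi$.

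### 4.2 The cost of a representation is bounded independently of its dimension

**Proposition 2.** *For any $\phi$, we have $\mathcal B(\psi,\Phi\cup\{\phi\})\le\mathcal B(\psi,\Phi)+H(\psi)$. Hence $\mathcal B(\psi,\Phi)\le|\Phi|\,H(\psi)$. Conversely, for every $N$ there are a set $\Phi$ of size $N$ and $\psi\in\Phi$ with $\mathcal B(\psi,\Phi)\ge\frac{N-1}6H(\psi)$.*

The upper bound comes from a cancellation. A rival forces the learner to explore at most $k_2+2$ directions, but its Occam factor removes the constraint for all $s\ge2/(k_2+2)$. Of the factor $Nd$ in the instance-dependent complexity, only $N$ survives averaging.

### 4.3 Optimal strategies must play clearly sub-optimal arms

Call a strategy *cautious* if $\Delta_f(z)^2\,\mathbb E_f[N_T(z)]\le T^{o(1)}$ for all $z$, uniformly over bounded subsets of $\mathcal F_\Phi$. This is the usual guarantee for UCB and for elimination methods.

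**Proposition 3.** *For cautious strategies that are good on average, Theorem 1 holds with $k_3$ replaced by $k_2$ in (2).*

Section 5.1 shows that the resulting loss is unbounded.

## 5 Common Representation Structures

### 5.1 Adding the Tabular Representation

Let $\bar\phi$ be the one-hot encoding of $\mathcal Z$, so that $\mathcal F_{\bar\phi}=\mathbb R^{\mathcal Z}$. Adding it to $\Phi$ raises the instance-dependent complexity to the unstructured value, the sum of $2/\Delta_{f^\star}(z)$ over all sub-optimal pairs. On average, it costs at most $H(\psi)$ by Proposition 2, and often nothing.

**Proposition 4.** *(a) If $X\ge d_\psi+2$, then $\mathcal B(\psi,\Phi\cup\{\bar\phi\})=\mathcal B(\psi,\Phi)$.*

*(b) Let $2\le d_\psi\le X$. Suppose that $\{\psi(x,\pi(x))\}_x$ spans $\mathbb R^{d_\psi}$ for every $\pi$, and that the vectors $\psi(x,a)-\psi(x,a')$ with $a<a'$ are pairwise non-parallel. Then*
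$$\mathcal B(\psi,\{\psi,\bar\phi\})=\frac{(d_\psi+2-X)_+^2}{2\,(X(A-1)+5)}\,H(\psi).$$
*If moreover $d_\psi=X$, every cautious strategy that is good on average has $\liminf\mathrm{BR}_T(\psi)/\log^2T\ge H(\psi)/3$.*

The conditions in (b) hold for almost every choice of features. When $d_\psi=X$, cautious strategies lose a factor of at least $(X(A-1)+5)/6$.

### 5.2 Nested Representations

Let $\Phi=\{\phi_1,\dots,\phi_N\}$ with $\mathcal F_{\phi_1}\subset\dots\subset\mathcal F_{\phi_N}$ and dimensions $d_1<\dots<d_N$.

**Proposition 5.** *For every $i$,*
$$\mathcal B(\phi_i,\Phi)\le2\big(1+\log_2(d_N-d_i+1)\big)\,H(\phi_i).$$
*Conversely, for every $N$ there is a nested family with $d_i=i$ and $\mathcal B(\phi_1,\Phi)\ge\frac12\log\big(\frac{d_N+2}3\big)H(\phi_1)$.*

Full adaptation to the smallest realizable representation is thus impossible in general, even on average. Its price, however, is exponentially smaller than the factor $d_N$ paid instance by instance.

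## 6 Discussion

We determined the first-order Bayes regret of representation learning. There are two main lessons. **1)** The number of candidates can be as costly on average as it is instance by instance, whereas their dimension is largely paid for by the Occam factor. This is compatible with the bounds of Tirinzoni et al. (2023), because a strategy that is good on average may do badly on a set of rewards of vanishing measure. **2)** Arms already known to be bad remain useful, because they provide evidence about the representation.

Our strategy knows the horizon and is not designed to be computationally efficient. Its lower-order terms depend on $X$, $A$ and the geometry of $\Phi$, and when $\mathcal B=0$ we only show that the regret is $o(\log^2T)$. Infinite sets of representations, such as neural networks, are not covered.

## Appendix A. Geometry of a Wall

Throughout the appendices, $T$ is large. The positive constants $c,C$, and those implicit in $\asymp$, depend only on $\Phi$, $\rho$ and the prior unless stated otherwise. They may change from line to line. We write $\lambda_\phi(B)$ for $\lambda_\phi(B\cap\mathcal F_\phi)$. We often use the identity
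$$u(z)-v(z)=\gamma(z)-\Delta_u^\pi(z)\qquad\text{whenever }P_1u=P_1v\text{ and }z\in\mathcal Z_{\rm tie}.\tag{3}$$

**Lemma 1.** *Fix a wall $W$ of $\psi$.*

*(a) If $E\subseteq\mathcal F_\phi$, then $\dim P_2\mathcal F_\phi-\dim P_2E=k_2+1$ and $0\le k_2\le k_3$. If also $P_1v\in P_1\mathcal F_\phi$, then $P_1\mathcal F_\psi\subseteq P_1\mathcal F_\phi$. In particular, every rival has $w_\phi(s)\le1-s(1+k_2/2)$.*

*(b) The allocation $\eta=2/\gamma^2$ gives $\frac12\|u-v\|_\eta^2\ge1$ for every alternative $u$. The minimum in (1) is attained, the minimizers are bounded uniformly in $s$, and $\mathcal C_W$ is Lipschitz.*

*Proof.* (a) For $z\in\mathcal Z_{\rm tie}$, the form $f\mapsto\Delta^\pi_f(z)$ depends only on $P_2f$ and vanishes on $E$. It is non-zero at $v$, and by Assumption 1 it is not identically zero on $\mathcal F_\phi$. Hence $\dim P_2\mathcal F_\psi=\dim P_2E+1\le\dim P_2\mathcal F_\phi$. For the same reason, $\mathcal F_\psi\cap\ker P_2\subseteq E\subseteq\mathcal F_\phi$, which gives $k_2\le k_3$. The inclusion follows from $\mathcal F_\psi=E+\mathbb Rv$, and it shows that rivals have $k_1\ge0$.

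(b) By (3), every alternative has $u(z)-v(z)>\gamma(z)$ for some $z\in\mathcal Z_{\rm tie}$. This proves the first claim, so $2/\gamma^2$ is always feasible. The feasible set is closed and the objective is coercive. Finally, if $\eta$ is feasible at $s$, then $\eta+C|s-s'|/\gamma^2$ is feasible at $s'$. ∎

**Lemma 2.** *For $0<b_1\le b_2\le b_3$, let $B(b_1,b_2,b_3)=\{h:\|P_ih\|_\infty\le b_i,\ i=1,2,3\}$. For every $\phi$, this box $B$ satisfies*
$$\lambda_\phi(B)/\lambda_\psi(B)\asymp(b_1/b_2)^{k_1}(b_2/b_3)^{k_2}\,b_3^{k_3}.$$

*Proof.* Let $m_i=\dim P_i\mathcal F_\phi$. Choose a basis of $\mathcal F_\phi$ whose last $d_\phi-m_i$ vectors span $\mathcal F_\phi\cap\ker P_i$ for each $i$. Then $\|P_ih\|_\infty$ is comparable to the largest absolute value among the first $m_i$ coordinates of $h$. Hence $\lambda_\phi(B)\asymp b_1^{m_1}b_2^{m_2-m_1}b_3^{m_3-m_2}$. Divide by the same expression for $\psi$. ∎

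## Appendix B. Proof of Theorem 1

Let $r(f)=\mathbb E_f[R_T(f)]$. Choose $M=T^{o(1)}$ with $M\ge\log T$ and $M\ge\max_\phi\mathrm{BR}_T(\phi)$. Fix a wall $W$ of $\psi$, a compact set $K\subseteq W$, a value $s\in(0,1)$ with $\mathcal C_W(s)>0$, and $0<\kappa<\mathcal C_W(s)$. In Steps 1–3, constants may depend on these choices. Put $\delta=T^{-s/2}$ and define the layer
$$\mathcal L(s)=\{f_0+y\delta v:\ f_0\in K,\ y\in[1,2]\}.$$

**Step 1: finitely many alternatives suffice.** The set of $\eta\geq0$ with $\sum_z\eta(z)\gamma(z)\le\kappa$ is compact and contains no feasible point. So there are $\alpha>0$ and a finite list of pairs $(\phi,u)$, with $u\in\Lambda_W(\phi)$, such that each such $\eta$ satisfies
$$\tfrac12\|u-v\|_\eta^2<w_\phi(s)-\alpha\tag{4}$$
for some pair in the list.

**Step 2: most instances have an alternative with small regret.** Take $(\phi,u)$ in the list. Let $L:\mathcal F_\psi\to\mathcal F_\phi$ be the linear map that fixes $E$ and sends $v$ to $u$. Then $P_1L=P_1$. Since $\Delta_u^\pi(z)\ne0$ for some $z\in\mathcal Z_{\rm tie}$, the map $L$ is injective and $\ker P_2L=E\cap\ker P_2$. Hence $\|P_if\|\le C\|P_iLf\|$ on $\mathcal F_\psi$ for $i=1,2,3$.

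Let $B=M^{-1}B(T^{-1/2},\delta,\delta^{1/2})$. For any $g$, two points of $\{f:g-Lf\in B\}$ differ by an element of $CB$, so this set has $\lambda_\psi$-measure at most $C\lambda_\psi(B)$. The density $q_\phi$ is bounded below on bounded sets, so Fubini's theorem gives
$$\int_{\mathcal L(s)}\int_{B}r(Lf+h)\,\lambda_\phi(dh)\,\lambda_\psi(df)\le CM\lambda_\psi(B).$$
By Markov's inequality, outside a set of $\lambda_\psi$-measure $C\delta/M$, every $f\in\mathcal L(s)$ has a companion $g=Lf+h$ with $h\in B\cap\mathcal F_\phi$ and
$$r(g)\le\frac{M^2\lambda_\psi(B)}{\delta\,\lambda_\phi(B)}=T\delta\cdot T^{-w_\phi(s)+o(1)}.\tag{5}$$
The equality is Lemma 2. We discard the exceptional sets of all pairs in the list.

**Step 3: change of measure.** Suppose that a remaining $f=f_0+y\delta v$ has $r(f)\le\kappa\log(T)/(y\delta)$. Define $\eta(z)=(y\delta)^2\,\mathbb E_f[N_T(z)]/\log T$ on $\mathcal Z_{\rm tie}$. Then $\sum_z\eta(z)\gamma(z)\le\kappa$, and $\mathbb E_f[N_T(z)]\le C\log(T)/\delta$ on $\mathcal Z_{\rm far}$.

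Take $(\phi,u)$ satisfying (4) and the corresponding companion $g$, so that $g-f=y\delta(u-v)+h$. The divergence between the laws of the two histories is
$$\mathrm{KL}=\tfrac12\sum_z\mathbb E_f[N_T(z)]\,(g(z)-f(z))^2.$$
The pairs in $\mathcal Z_{\rm opt}$ contribute at most $M^{-2}$. Those in $\mathcal Z_{\rm far}$ contribute at most $C(\delta+M^{-2})\log T$. Those in $\mathcal Z_{\rm tie}$ contribute $(\frac12\|u-v\|_\eta^2+o(1))\log T$. Thus $\mathrm{KL}\le(w_\phi(s)-\alpha+o(1))\log T$.

Choose $(x,a)\in\mathcal Z_{\rm tie}$ with $\Delta_u^\pi(x,a)<0$. Under $g$, the pair $(x,\pi(x))$ has gap at least $c\delta$. Let $\mathcal E=\{N_T(x,\pi(x))\ge\rho(x)T/4\}$. Context $x$ appears at least $\rho(x)T/2$ times except with probability $e^{-cT}$. The Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Theorem 14.2) therefore yields
$$\tfrac12e^{-\mathrm{KL}}\le\mathbb P_f(\mathcal E^c)+\mathbb P_g(\mathcal E)\le C\,\frac{r(f)+r(g)}{T\delta}+e^{-cT}\le T^{-w_\phi(s)+o(1)}.$$
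The last step uses (5) and $w_\phi(s)\le1-s$. This contradicts the bound on $\mathrm{KL}$ for large $T$, uniformly in $f$.

So $r(f)>\kappa\log(T)/(y\delta)$ on $\mathcal L(s)$ outside a set of measure $o(\delta)$. Integrating and letting $\kappa\uparrow\mathcal C_W(s)$, we obtain
$$\liminf_{T\to\infty}\frac1{\log T}\int_{\mathcal L(s)}r\,dQ_\psi\ \ge\ \mathcal C_W(s)\,\log(2)\int_Kq_\psi.\tag{6}$$
This also holds trivially when $\mathcal C_W(s)=0$.

**Step 4: summing over scales.** Fix $\epsilon>0$ and one compact set $K$ per wall. For large $T$, the sets $\bigcup_{s\ge\epsilon}\mathcal L(s)$ of distinct walls are disjoint. A given $f$ lies in $\mathcal L(s)$ for a set of $s$ of length at most $2\log(2)/\log T$. Hence
$$\mathrm{BR}_T(\psi)\ge\frac{\log T}{2\log2}\sum_W\int_\epsilon^1\int_{\mathcal L(s)}r\,dQ_\psi\,ds.$$
Apply Fatou's lemma and (6), then let $\epsilon\downarrow0$ and let each $K$ increase to its wall. ∎

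## Appendix C. Proof of Theorem 2

Fix $\epsilon\in(0,1/2)$ and let $\ell=\lceil\log^{1/4}T\rceil$. The constants $c,C$ do not depend on $\epsilon$. The quantities $c_\epsilon$, $C_\epsilon$ and $o(1)$, and the meaning of "large $T$", may depend on $\epsilon$ but not on the instance. For $f$ with a unique optimal policy, put
$$D=4+\max_z\Delta_f(z),\qquad G=1+\min\{1/\Delta_{\min}(f),\sqrt T\}.$$

Consider the finite family of subspaces consisting of all $\mathcal F_\phi$ and the spans of all walls of all representations. For each wall $W$, choose a compact set $W_\epsilon\subseteq W$ that avoids every member of this family not containing $E$, and such that $\int_{W\setminus W_\epsilon}e^{-\|f_0\|}df_0\le\epsilon$. This is possible because those members meet $E$ in null sets.

A triple $(W,f_0,\delta)$ is *regular* if $f_0\in W_\epsilon$ and $\delta=T^{-s/2}$ with $s\in[\epsilon,1-\epsilon]$. Its *instance* is $f_0+\delta v$.

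### C.1 The strategy

We use two standard algorithms, each run separately in every context. The first is MOSS (Audibert and Bubeck, 2009), restarted on doubling intervals, which has expected regret at most $CD\sqrt n$ after $n$ rounds. The second is UCB with horizon $T$, which has expected regret at most $CDG\log T$. These bounds follow from Theorems 9.1, 7.1 and 7.2 of Lattimore and Szepesvári (2020). To *fall back* means to run a fresh UCB until the end.

To *sample* $(x,a)$ means to wait for context $x$ and then play $a$. The rounds spent waiting are *idle*. They are played by MOSS, and their rewards are used for nothing else.

**Phase 1 (screening).** Run stages $j=0,1,\dots,\lfloor\frac12\log_2T\rfloor$. Each stage is an elimination procedure in the style of Auer and Ortner (2010). Stage $j$ starts from $S_0=\mathcal Z$ and has levels $i=0,\dots,j$. At level $i$:

- take $\ell^34^i(j-i+1)$ fresh samples of each $z\in S_i$, and let $\tilde f_i(z)$ be their mean;
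- form $S_{i+1}$ by removing the pairs whose mean is more than $2^{-i}$ below the best mean in $S_i$ for the same context.

If $S_{j+1}$ has one pair per context, stop and call the resulting policy $\hat\pi$. If no stage stops, fall back. Let $J$ be the last stage run. A reward $g$ is *compatible* with a level if $|\tilde f_i(z)-g(z)|<2^{-i}/\ell$ for all $z\in S_i$.

**Phase 2 (exploration).** In a fixed countable dense list of regular triples, take the first $(W',f_0',\delta')$ whose instance is compatible with all levels of all stages. If there is none, fall back. Otherwise write $\delta'=T^{-s'/2}$ and let $\eta'$ attain $\mathcal C_{W'}(s')$. With primes referring to $W'$, take

- $\lceil\ell\,4^J\log T\rceil$ samples of each $z\in\mathcal Z'_{\rm opt}$,
- $\lceil(\eta'(z)+2\epsilon/\gamma'(z)^2)\log(T)/\delta'^2\rceil$ samples of each $z\in\mathcal Z'_{\rm tie}$,
- $2^J$ samples of each $z\in\mathcal Z'_{\rm far}$.

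**Phase 3 (monitored commitment).** Let $n(z)$ and $\hat f(z)$ be the current number and mean of the non-idle observations of $z$, and let $t=\sum_zn(z)$. The posterior given the contexts and these observations is $\Pi=\sum_\phi\Pi_\phi$, where
$$\Pi_\phi(dg)\propto p_\phi\,q_\phi(g)\,e^{-\|g-\hat f\|_n^2/2}\,\lambda_\phi(dg)$$
with a common normalization. Play $\hat\pi$ in every round as long as
$$\int\max_x\Delta_g(x,\hat\pi(x))\,\Pi(dg)\le\frac{2^J}{t\log T}.\tag{7}$$
At the first violation, fall back.

We analyze Phases 1 and 2 as if they were always completed, even beyond round $T$. This can only increase the regret.

### C.2 A bound for every instance

Suppose that $g$ is compatible with levels $0,\dots,i$ of a stage. Since $\ell\ge4$, induction on $i$ gives
$$\{z:\Delta_g(z)\le2^{-i-1}\}\subseteq S_{i+1}\subseteq\{z:\Delta_g(z)\le2^{1-i}\}.\tag{8}$$
If the instance of a regular triple is compatible with all levels of all stages, then Phase 1 stops, by (8). Applying (8) to stages $J-1$ and $J$ shows that this triple satisfies
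$$\pi=\hat\pi,\qquad\delta\asymp2^{-J},\qquad\mathcal Z_{\rm opt}\cup\mathcal Z_{\rm tie}\subseteq S_i\ \text{ in stage }J\text{ for some }i\in[J-C,J].\tag{9}$$

Let $\mathcal E_0$ be the event that the true reward $f$ is compatible with all levels of all stages.

**Lemma 3.** *For every $f$ with a unique optimal policy, $\mathbb E_f[4^J]\le CG^2$ and $\mathbb P_f(\mathcal E_0^c)=o(1)$. The expected regret outside Phase 3 is at most $CDG\log T$. Of this, Phase 1, the idle rounds, and Phase 2 on $\mathcal E_0^c$ account for only $o(1)\,DG\log T$.*

*Proof.* Let $I_j$ be the first level of stage $j$ with which $f$ is incompatible, or $\infty$ if there is none. Put $\beta=2|\mathcal Z|e^{-\ell/2}$, which decays faster than any power of $\log T$. Conditionally on the earlier stages, the Gaussian tail bound gives
$$\mathbb P_f(I_j=i)\le\beta4^{i-j},\qquad\mathbb P_f(I_j<\infty)\le2\beta,\qquad\mathbb E_f[2^{-I_j}]\le2\beta2^{-j}.$$
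Thus $\mathbb P_f(\mathcal E_0^c)\le C\beta\log T$. By (8), a stage with $2^{1-j}<\Delta_{\min}(f)$ stops with probability at least $1-2\beta$. Together with $2^J\le\sqrt T$, this gives $\mathbb E_f[4^J]\le CG^2$, and hence $\sum_j2^j\,\mathbb P_f(J\ge j)\le CG$.

*Phase 1.* By (8), the pairs of $S_i$ in stage $j$ have gap at most $D(2^{-i}+2^{-I_j})$. The samples of stage $j$, if it is run, therefore have expected regret at most $CD\ell^32^j$. The total is at most $CDG\ell^3$.

*Idle rounds.* Phases 1 and 2 take at most $C\ell4^J\log T$ samples, and each has expected waiting time at most $C$. The set of idle rounds is independent of the rewards seen by MOSS. By Jensen's inequality, these rounds cost at most $CDG\sqrt{\ell\log T}$.

*Phase 2.* The selected triple satisfies (9). So the pairs in $\mathcal Z'_{\rm tie}$ have true gap at most $CD(2^{-J}+2^{-I_J})$, and by Lemma 1(b) they are sampled at most $C4^J\log T$ times. The pairs of $\hat\pi$ have true gap at most $D2^{-I_J}$, since they are optimal if $I_J=\infty$ and lie in $S_{I_J}$ otherwise. The regret of Phase 2 is thus at most
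$$CD\log T\,\big(2^J+\ell\,4^J2^{-I_J}\big).$$
We have $\mathbb E_f[2^J]\le CG$, and $\mathbb E_f[2^J\mathbf 1_{\mathcal E_0^c}]\le CG\sqrt{\beta\log T}$ by Cauchy–Schwarz. Also $\mathbb E_f[4^J2^{-I_J}]\le\sum_j2\beta2^j\,\mathbb P_f(J\ge j)\le C\beta G$.

Finally, falling back costs at most $CDG\log T$. ∎

### C.3 A sharp bound for regular instances

**Lemma 4.** *If $f$ is the instance of a regular triple $(W,f_0,\delta)$ with $\delta=T^{-s/2}$, its expected regret outside Phase 3 is at most $(\mathcal C_W(s)+C\epsilon+o(1))\log(T)/\delta$.*

*Proof.* Let $\psi$ be the representation of $W$. Here $DG\le C_\epsilon/\delta$. By Lemma 3, it suffices to bound the regret of Phase 2 on $\mathcal E_0$ and to show that the strategy falls back with probability $o(1)$.

**Step 1: the selected triple gives the right allocation.** On $\mathcal E_0$, a triple is selected, because compatibility is an open condition. Let $f'$ be its instance and $\psi'$ its representation. Both triples satisfy (9), so $\pi'=\pi$ and $\delta'\asymp\delta$.

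Level $0$ gives $\|f-f'\|_\infty\le2/\ell$, and so $\|f_0-f_0'\|=o(1)$. There are finitely many compact sets $W_\epsilon$, so for large $T$ the sets $W_\epsilon$ and $W'_\epsilon$ must intersect. By their construction, this forces $E'=E$. Hence $d_{\psi'}=d_\psi$, and the two walls induce the same partition of $\mathcal Z$.

By (9) and compatibility, $\|P_2(f-f')\|\le C\delta/\ell$. Modulo $P_2E$, this reads $P_2v-(\delta'/\delta)P_2v'=O(1/\ell)$. The vectors $P_2v$ and $P_2v'$ are non-zero modulo $P_2E$ and come from a finite list. For large $T$ there are therefore $\tau>0$ and $e\in E$ with
$$P_2v=P_2(\tau v'+e),\qquad\delta'/\delta=\tau+o(1).$$
It follows that $P_i\mathcal F_\psi=P_i\mathcal F_{\psi'}$ for $i=1,2$, so the two walls have the same weights $w_\phi$. Moreover $\gamma=\tau\gamma'$. The map $u'\mapsto u=\tau u'+e$ is a bijection from $\Lambda_{W'}(\phi)$ to $\Lambda_W(\phi)$, and it satisfies $P_2(u-v)=\tau P_2(u'-v')$. Thus $\eta=\eta'/\tau^2$ attains $\mathcal C_W(s')$.

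Put $\bar\eta=\eta+2\epsilon/\gamma^2$. Phase 2 takes $(1+o(1))\bar\eta(z)\log(T)/\delta^2$ samples of each $z\in\mathcal Z_{\rm tie}$. The other pairs cost at most $C_\epsilon/\delta$. Since $s'=s+o(1)$, Lemma 1(b) bounds the regret of Phase 2 by $(\mathcal C_W(s)+C\epsilon+o(1))\log(T)/\delta$. It also gives
$$\tfrac12\|u-v\|_{\bar\eta}^2\ge w_\phi(s)_++\epsilon-o(1)\qquad\forall u\in\Lambda_W(\phi).\tag{10}$$

**Step 2: the posterior in Phase 3.** We intersect $\mathcal E_0$ with two further events, each of probability $1-o(1)$.

- For all $z$ and $m\le T$, the mean of the first $m$ non-idle observations of $z$ is within $\ell/\sqrt m$ of $f(z)$. By the maximal inequality on dyadic blocks, this fails with probability at most $Ce^{-\ell^2/4}\log T$.
- For all $m$ and $x$, context $x$ appears at least $\rho(x)m/2-\log T$ times in the first $m$ rounds after Phase 2. This has probability $1-o(1)$ by the strong law of large numbers.

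On the intersection, throughout Phase 3 we have $\|\hat f-f\|_n\le C\ell$ and $c\ell\log(T)/\delta^2\le t\le T$. The counts satisfy
$$n(z)\asymp t\ \text{ on }\mathcal Z_{\rm opt},\qquad n(z)=(1+o(1))\frac{\bar\eta(z)\log T}{\delta^2}\ \text{ on }\mathcal Z_{\rm tie},\qquad n(z)\asymp\frac1\delta\ \text{ on }\mathcal Z_{\rm far}.$$
Here we used that Phase 1 takes at most $C\ell^3/\delta^2$ samples in total, and at most $C_\epsilon\ell^3\log^2T$ in $\mathcal Z_{\rm far}$ by (8).

Let $B_n=\{h:\|h\|_n\le1\}$. This ball lies between two polylogarithmic rescalings of $B(t^{-1/2},\delta,\delta^{1/2})$, so Lemma 2 gives
$$\nu_\phi:=\lambda_\phi(B_n)/\lambda_\psi(B_n)=T^{o(1)}(t\delta^2)^{-k_1/2}\,\delta^{(k_2+k_3)/2}.\tag{11}$$

Let $\sigma(g)=\|g-f\|_n$. Integrating over $(f+B_n)\cap\mathcal F_\psi$ shows that the normalizing constant of $\Pi$ is at least $T^{-o(1)}\lambda_\psi(B_n)$. Next, $\|g-\hat f\|_n^2\ge(1-1/\ell)\sigma(g)^2-C\ell^3$, where $\ell^3=o(\log T)$. Finally, projecting $f$ onto $\mathcal F_\phi$ in the norm $\|\cdot\|_n$ gives $\int\sigma e^{-\sigma^2/(2\ell)}d\lambda_\phi\le\ell^C\lambda_\phi(B_n)$. Together, these yield
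$$\int\sigma\,\mathbf 1\{\sigma^2\ge2b\log T\}\,d\Pi_\phi\le\nu_\phi\,T^{-b+o(1)},\tag{12}$$
uniformly over $b\geq0$ in any bounded set.

**Step 3: the test (7) is never violated.** The integrand in (7) is at most $\sum_{z\notin\mathcal Z_{\rm opt}}(-\Delta_g^\pi(z))_+$, and $2^J\asymp1/\delta$. It therefore suffices to prove, for each $\phi$ and each $z\notin\mathcal Z_{\rm opt}$, that
$$\int(-\Delta_g^\pi(z))_+\,\Pi_\phi(dg)\le\frac{T^{-\epsilon+o(1)}}{t\delta}.\tag{13}$$
Only rewards $g\in\mathcal F_\phi$ with $\Delta_g^\pi(z)<0$ matter, and the integrand is always at most $2\sigma$. If $\sigma^2/\log T\to\infty$ uniformly over those $g$, then (13) follows from (12) with a large $b$, since $\nu_\phi\le T^C$. This argument settles the first two cases below.

*Case 1: $z\in\mathcal Z_{\rm far}$ or $E\not\subseteq\mathcal F_\phi$.* Then $\|g-f\|\ge c_\epsilon$ by the choice of $W_\epsilon$, so $\sigma^2\ge c_\epsilon/\delta$.

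In the remaining cases, $z\in\mathcal Z_{\rm tie}$ and $g=f_0+\delta u$ with $u\in\mathcal F_\phi$ and $\Delta^\pi_u(z)<0$. The counts give
$$\sigma^2/\log T\ge c\ell\,\|P_1(u-v)\|^2+(1-o(1))\|u-v\|_{\bar\eta}^2.\tag{14}$$
Let $U=\{u'\in\mathcal F_\phi:P_1u'=P_1v,\ \Delta_{u'}^\pi(z)\le0\}$.

*Case 2: $U=\emptyset$.* Then $P_1v$ lies outside the closed polyhedral cone $P_1\{u'\in\mathcal F_\phi:\Delta^\pi_{u'}(z)\le0\}$. So $\|P_1(u-v)\|\ge c$ and $\sigma^2\ge c\ell\log T$.

If $U\ne\emptyset$, we use the bound of Hoffman (1952): the distance to a non-empty polyhedron is at most a constant times the violation of its constraints. Thus $u$ is within $C\|P_1(u-v)\|$ of $U$. Since $\bar\eta\le C$ and $\ell\to\infty$, Cauchy–Schwarz and (14) give
$$\sigma^2/\log T\ge(1-o(1))\inf_{u'\in U}\|u'-v\|_{\bar\eta}^2.\tag{15}$$

*Case 3: some $u'\in U$ has $\Delta_{u'}^\pi(z)<0$.* Then $\phi$ is a rival, and $U$ lies in the closure of $\Lambda_W(\phi)$ by convexity. By (10) and (15), we may take $b=w_\phi(s)_++\epsilon-o(1)$ in (12). The integrand in (13) is at most $C\delta\sigma$. Since $1\le t\delta^2\le T^{1-s}$, equation (11) gives $t\delta^2\nu_\phi\le T^{w_\phi(s)_++o(1)}$. This proves (13).

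*Case 4: $U\ne\emptyset$ and $\Delta_{u'}^\pi(z)=0$ on $U$.* This resembles the ambiguous case of Lattimore and Munos (2014). The form $u'\mapsto\Delta^\pi_{u'}(z)$ is non-negative on the affine space $\{u'\in\mathcal F_\phi:P_1u'=P_1v\}$. It is therefore constant there, and equal to zero. So on $\mathcal F_\phi$ it can be written as $\zeta\circ P_1$, where $\zeta$ is linear and vanishes on $P_1E+\mathbb RP_1v=P_1\mathcal F_\psi$.

By Assumption 1, $\zeta$ is not identically zero on $P_1\mathcal F_\phi$, so $k_1\ge1$. Lemma 1(a) and (11) then give $\nu_\phi\le T^{o(1)}(t\delta^2)^{-1/2}$. The integrand in (13) is at most $|\zeta(P_1(g-f))|\le Ct^{-1/2}\sigma$. By (3), $u'(z)-v(z)=\gamma(z)$ on $U$, so (15) allows $b=\epsilon-o(1)$ in (12). This proves (13) again. ∎

### C.4 Integrating over the prior

Almost every $f\in\mathcal F_\psi$ lies in a cell. Let $\delta$ be its distance to the boundary of that cell, attained at $f_0$. Only one facet can touch the ball of radius $\delta$ around $f$ at $f_0$. Hence $f_0$ lies in a wall $W$, and $f=f_0+\delta v$. Each gap is a non-zero linear form that is non-negative on this ball, so $\Delta_{\min}(f)\ge c\delta$. Consequently
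$$DG\,q_\psi(f)\le Ce^{-\|f_0\|-\delta}\big(1+\min\{1/\delta,\sqrt T\}\big).$$
The integral of the right-hand side is at most $C\log T$ over all triples $(W,f_0,\delta)$. Over the triples that are not regular, it is at most $C(\epsilon\log T+1)$.

We can now bound the three parts of $\sum_\psi p_\psi\mathrm{BR}_T(\psi)$.

- **Phase 3.** By (7) and the tower property, its Bayes regret is at most $C\,\mathbb E[2^J]\le C\,\mathbb E[G]\le C\log T$.
- **Other rounds, non-regular triples.** By Lemma 3, they contribute at most $C(\epsilon\log T+1)\log T$.
- **Other rounds, regular triples.** Apply Lemma 4 and substitute $|d\delta|/\delta=\frac12\log(T)\,ds$. The walls of $\psi$ contribute at most $p_\psi(\mathcal B(\psi,\Phi)+C\epsilon+o(1))\log^2T$.

Letting $\epsilon$ tend to zero sufficiently slowly with $T$, we obtain a strategy with
$$\limsup_{T\to\infty}\frac{\sum_\psi p_\psi\mathrm{BR}_T(\psi)}{\log^2T}\le\sum_\psi p_\psi\mathcal B(\psi,\Phi).$$
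Any strategy with this property is good on average. Theorem 1 then bounds each term from below, which forces $\mathrm{BR}_T(\psi)/\log^2T\to\mathcal B(\psi,\Phi)$ for every $\psi$. The same argument applies to strategies within $1$ of the optimal Bayes regret, which gives the second claim. ∎

## Appendix D. Proofs of Corollary 1 and Propositions 1–5

### D.1 Proof of Corollary 1

Any $u\in\Lambda_W(\psi)$ has the form $e-yv$ with $e\in E$ and $y>0$. By (3), $u-v=(1+y)\gamma$ on $\mathcal Z_{\rm tie}$. Convex combinations of $u$ and $v$ make $y$ arbitrarily small. So if $\psi$ is a rival, (1) reduces to the single constraint $\sum_z\eta(z)\gamma(z)^2\ge2(1-s)$, and $\mathcal C_W(s)=2(1-s)/\gamma_{\max}(W)$. Otherwise $\mathcal C_W=0$. ∎

### D.2 Proof of Proposition 1

In case (i), $k_3<0$, so Lemma 1(a) rules out $E\subseteq\mathcal F_\phi$. In case (ii), this inclusion is impossible because $\dim E=d_\psi-1$. In case (iii), $w_\phi\le0$ wherever $\phi$ is a rival. In all three cases, the feasible set of (1) is unchanged. ∎

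### D.3 Proof of Propositions 2 and 5

**Upper bounds.** Fix a wall $W$ and a rival $\phi$, and let
$$Y_\phi=\{(\Delta_u^\pi(z))_{z\in\mathcal Z_{\rm tie}}:u\in\mathcal F_\phi\}+\mathbb R\gamma.$$
The first summand is a linear image of $P_2\mathcal F_\phi/P_2E$. By Lemma 1(a), $\dim Y_\phi\le k_2+2$. If $v\in\mathcal F_\phi$, the first summand contains $\gamma$, and $\dim Y_\phi\le k_2+1$. By (3), for each $u\in\Lambda_W(\phi)$ the restriction $y$ of $u-v$ to $\mathcal Z_{\rm tie}$ belongs to $Y_\phi$ and satisfies $\max_zy(z)/\gamma(z)>1$.

Let $Y\supseteq Y_\phi$ have dimension $m$. By the theorem of Kiefer and Wolfowitz (1960), there is a probability vector $\xi$ on $\mathcal Z_{\rm tie}$ such that
$$\max_z\frac{y(z)^2}{\gamma(z)^2}\le m\sum_z\xi(z)\frac{y(z)^2}{\gamma(z)^2}\qquad\forall y\in Y.$$
For any $w\ge w_\phi(s)_+$, the allocation $2mw\,\xi/\gamma^2$ thus meets all the constraints of $\phi$, at cost at most $2mw/\gamma_{\min}(W)$.

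For Proposition 2, take $Y=Y_\phi$ and add this allocation to an optimal one for $\Phi$. Lemma 1(a) gives $\int_0^1w_\phi(s)_+ds\le1/(k_2+2)$. So $\int_0^1\mathcal C_W$ increases by at most $2/\gamma_{\min}(W)$, and $\mathcal B$ by at most $H(\psi)$. The bound $|\Phi|H(\psi)$ follows from Corollary 1.

For Proposition 5, let $\psi=\phi_i$. By Lemma 1(a), every rival has dimension at least $d_i$. It therefore contains $v$, and it has $1\le k_2+1\le d_N-d_i+1$. Group the rivals according to the integer $j\ge0$ with $2^j\le k_2+1<2^{j+1}$. Within a group, the spaces $Y_\phi$ are nested and have dimension less than $2^{j+1}$. The weights are at most $(1-s(2^j+1)/2)_+$, whose integral is $1/(2^j+1)$. One allocation thus serves the whole group, at integrated cost at most $4/\gamma_{\min}(W)$. There are at most $1+\log_2(d_N-d_i+1)$ groups.

**Lower bounds.** We adapt the indicator features of Tirinzoni et al. (2023, Proposition 3). Let $A=2$ and $X=N$, with $\psi(x,1)=0$ and $\psi(x,2)=1$. There are two walls, with a common mass $\mu$ and a common slope $\gamma$, so $H(\psi)=2\mu/\gamma$. At the wall with $\pi\equiv1$, we have $E=\{0\}$ and $\mathcal Z_{\rm tie}=\{(x,2)\}_x$.

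Suppose that $\phi$ consists of $\psi$ and the indicators of $m\le N-1$ pairs in $\mathcal Z_{\rm tie}$, one of which is $z$. Then $(k_1,k_2,k_3)=(0,m,m)$. For every $y>\gamma$, the vector $v+y\mathbf 1_z$ is an alternative, which forces $\eta(z)\ge2w_\phi(s)_+/\gamma^2$. The pair $z$ therefore contributes at least
$$\frac\mu2\cdot\frac2\gamma\int_0^1\Big(1-s\,\frac{m+2}2\Big)_+ds=\frac{H(\psi)}{2(m+2)}$$
to $\mathcal B(\psi,\Phi)$.

For Proposition 2, let $\Phi$ consist of $\psi$ and the representations $(\psi,\mathbf 1_{(x,2)})$ for $x=1,\dots,N-1$. Each of $N-1$ distinct pairs contributes $H(\psi)/6$.

For Proposition 5, let $\phi_{m+1}=(\psi,\mathbf 1_{(1,2)},\dots,\mathbf 1_{(m,2)})$ for $m=0,\dots,N-1$. Use $\phi_{m+1}$ for the pair $(m,2)$, and note that $\sum_{m=1}^{N-1}\frac1{m+2}\ge\log\frac{N+2}3$. ∎

### D.4 Proof of Proposition 3

In Appendix B, enlarge $M=T^{o(1)}$ so that $\mathbb E_f[N_T(z)]\le M$ for all $f\in\mathcal L(s)$ and $z\in\mathcal Z_{\rm far}$. This is possible because the strategy is cautious. Use the box $B=M^{-1}B(T^{-1/2},\delta,1)$. The contribution of $\mathcal Z_{\rm far}$ to $\mathrm{KL}$ is now at most $CM(\delta^2+M^{-2})=o(1)$. Lemma 2 gives $\lambda_\phi(B)/\lambda_\psi(B)=T^{o(1)}(T\delta^2)^{-k_1/2}\delta^{k_2}$. So (5) holds with the weight $(1-s)(1-k_1/2)-sk_2/2$, which is still at most $1-s$. The rest of the proof is unchanged. ∎

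### D.5 Proof of Proposition 4

(a) At every wall, $\bar\phi$ has $k_1\ge X-d_\psi\ge2$, so Proposition 1 applies.

(b) The spanning condition makes $P_1$ injective on $\mathcal F_\psi$, so $\psi$ is never its own rival. The second condition implies that each wall has exactly one tied pair. The representation $\bar\phi$ is a rival at every wall, with
$$(k_1,k_2,k_3)=(X-d_\psi,\ X+1-d_\psi,\ XA-d_\psi).$$
Hence $\mathcal C_W(s)=2w_{\bar\phi}(s)_+/\gamma_{\min}(W)$, and
$$\frac{\mathcal B(\psi,\{\psi,\bar\phi\})}{H(\psi)}=\int_0^1w_{\bar\phi}(s)_+\,ds=\frac{(2-k_1)_+^2}{2(4-2k_1+k_2+k_3)}.$$
Substituting the ranks gives the stated formula. For cautious strategies with $d_\psi=X$, Proposition 3 replaces the ranks by $(0,1,1)$, and the integral becomes $1/3$. ∎
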